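# Online Linear Optimization against Lempel–Ziv Competitors: A Tight 5/6 Exponent for Low-Degree Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Online linear optimization is studied against competitors whose action sequence has at most $z$ Lempel–Ziv (LZ77) phrases. For binary competitors, an unrestricted learner can guarantee regret $O(\sqrt{zT\log T})$ over $T$ rounds. We prove that every learner whose actions are polynomials of degree $T^{o(1)}$ in the past gradients suffers regret $T^{5/6-o(1)}z^{1/6}$ whenever $T^{\Omega(1)}\le z\le T$, even for binary gradients in one dimension. A polynomial-time learner of degree $O(\log T)$ matches this rate up to a factor $T^{o(1)}$, and its coin betting variant is parameter-free in any Hilbert space. The lower bound uses no complexity assumption. It hides a highly compressible sequence by combining random shifts at every scale, complementary sequences, and correlated noise. For general polynomial-time learners, we prove only a reduction from an explicit testing problem.

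## 1 INTRODUCTION

We study online linear optimization (OLO) over a real Hilbert space $V$, in its reward form. In round $t$ the learner plays $\mathbf w_t\in V$, observes a gradient $\mathbf g_t$ of norm at most one, and earns $\langle \mathbf g_t,\mathbf w_t\rangle$. Its regret against a sequence $\mathbf u^T=(\mathbf u_1,\ldots,\mathbf u_T)$ is
$$
\mathsf{Reg}(\mathbf u^T;\mathbf g^T):=\sum_{t=1}^T\langle \mathbf g_t,\mathbf u_t-\mathbf w_t\rangle .
$$

A constant competitor gains nothing from temporal patterns in the gradients, and data compression offers a supply of richer benchmarks. Ryu, Bhatt, and Kim (2022) carried out this idea for context trees. They turned the compressor of Willems, Shtarkov, and Tjalkens (1995) into an efficient parameter-free OLO algorithm with square-root regret against every tree competitor of bounded depth. Their work raises a general question: does a model class that can be compressed efficiently also admit efficient OLO at the square-root rate?

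The natural test is the scheme of Ziv and Lempel (1977), which describes a sequence by copying phrases from its own past. A competitor with few phrases may switch between actions, cycle with an unknown period, or replay long motifs at irregular times, and the motifs may themselves be built from shorter ones. No quantizer, context depth, or dictionary has to be chosen in advance. The class is small, since only $T^{O(z)}$ binary sequences have $z$ phrases. Its members can be compressed efficiently, and when observed without noise they can be predicted efficiently with $O(z\log T)$ mistakes (Kosoy, 2026).

We answer the question negatively for low-degree polynomials, a standard restricted model of efficient inference, and we find the correct rate. For degrees $8\lceil\log T\rceil\le d\le T^{o(1)}$ and phrase counts $T^{\Omega(1)}\le z\le T$, the minimax regret of degree-$d$ learners is
$$
T^{5/6+o(1)}z^{1/6}.
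$$

The main contribution is the lower bound (Theorem 3.1). Rank-one sign tensors have few phrases, so the known threshold for tensor PCA suggests the exponent $3/4$. Reaching $5/6$ requires a compressible signal that remains hidden well above that threshold. We construct one in Section 3.2 and control all of its low-order moments through two exact cancellations and a rank inequality. The upper bound in Section 3.3 is elementary and shows that the construction is optimal. Section 3.4 gives the consequence for general efficient learners. Related work and all proofs appear in the Appendix.

**Notation.** We write $[m]=\{1,\ldots,m\}$, and $\log$ is to base two. Scalars and scalar sequences are set in lightface. The norm of an array is its Euclidean norm. The standard Gaussian measure is $\gamma$, and $\|f\|_q$ denotes the $L^q(\gamma)$ norm of a function.

## 2 PRELIMINARIES

### 2.1 Lempel–Ziv Competitors and Low-Degree Learners

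A *parsing* of $\mathbf u^T$ cuts it into consecutive phrases. Each phrase is either a single symbol or a string that also occurs at an earlier starting position, with overlap allowed. Let $z(\mathbf u^T)$ be the least number of phrases in a parsing. A constant run needs at most two. Define
$$
\mathcal U(T,z):=\{u\in\{\pm1\}^T: z(u)\le z\},\qquad F_z(g):=\max_{u\in\mathcal U(T,z)}\langle g,u\rangle .
$$
We always take $z\ge2$. The class is closed under negation, so $F_z\ge0$.

A learner on $V=\mathbb R$ has *degree $d$* if each action $w_t$ is a polynomial of degree at most $d-1$ in $g_1,\ldots,g_{t-1}$. Its total reward then has degree at most $d$. The coefficients are arbitrary and may depend on $T$ and $z$, and the actions need not be bounded. The minimax regret is
$$
R_d(T,z):=\inf_{\text{degree-}d\text{ learners}}\ \max_{g\in\{\pm1\}^T}\ \max_{u\in\mathcal U(T,z)}\mathsf{Reg}(u;g).
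$$
We may take the actions to be multilinear. The regret is then affine in each $g_t$, so the same guarantee holds for all $g\in[-1,1]^T$. A lower bound on $R_d$ applies in every Hilbert space, by restricting the gradients to a line.

**Example 2.1.** Unprojected gradient ascent over any fixed dictionary of temporal features has degree $2$. Its per-state version, with states given by a depth-$m$ context tree over past binary gradients, has degree at most $m+2$. Coin betting with the Krichevsky–Trofimov (KT) potential does not itself have low degree. In Section 3.3, a polynomial potential of degree $O(\log T)$ takes its place.

### 2.2 Reduction of Minimax Regret to Limited Independence

A distribution on $\{\pm1\}^T$ is *$d$-wise uniform* if any $d$ or fewer coordinates are independent fair signs. The next statement combines the characterization of achievable rewards by Cover (1965) with the usual duality for limited independence (Bazzi, 2009).

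**Proposition 2.1.** *With $\mathbb E$ denoting the uniform average on $\{\pm1\}^T$,*
$$
R_d(T,z)=\min\{\mathbb Ef:\deg f\le d,\ f\ge F_z\text{ on }\{\pm1\}^T\}=\max_{\pi\ d\text{-wise uniform}}\mathbb E_\pi F_z .
$$
*Moreover, $R_d(T,z)=O(\sqrt{zT\log T})$ for some $d=O(z\log T)$.*

## 3 MAIN RESULTS

### 3.1 The Minimax Regret of Low-Degree Learners

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $T,d\ge2$ and*
$$
\Gamma:=\sqrt{\log T\cdot\log(d\log T)} .
$$
*If $2^{C\Gamma}\le z\le T$, then*
$$
R_d(T,z)\ \ge\ 2^{-C\Gamma}\,T^{5/6}z^{1/6}.
$$

Together with Proposition 3.6 below, this determines the rate.

**Corollary 3.2.** *Fix $\epsilon>0$. If $8\lceil\log T\rceil\le d\le T^{o(1)}$ and $T^\epsilon\le z\le T$, then*
$$
R_d(T,z)=T^{5/6+o(1)}z^{1/6}.
$$
*Equivalently, the largest expected normalized correlation $\mathbb E_\pi F_z/T$ over $d$-wise uniform distributions $\pi$ is $(z/T)^{1/6}T^{o(1)}$.*

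**Example 3.1.** Let $z=T^{0.01}$. An unrestricted learner has regret at most $T^{0.505+o(1)}$. The best learner of any degree between $8\lceil\log T\rceil$ and $T^{o(1)}$ has regret $T^{0.835+o(1)}$.

**Remark 3.1 (Polynomial degree).** The theorem is also informative for $d=T^{c}$ with a small constant $c$, where it loses a factor $T^{O(\sqrt c)}$. Some lower bound on $z$ in terms of $d$ is necessary, by the last assertion of Proposition 2.1.

### 3.2 The Lower Bound via Quiet Planting

Fix integers $k\ge1$ and $d\ge2$, and a power of two $n\ge2$. Put
$$
h:=3k,\qquad \mathbb G:=\mathbb Z_n^h,\qquad N:=n^h,\qquad D:=2d+1 .
$$
We call $x_i$ the *digit of $x\in\mathbb G$ at level $i$*. Let $e_1,\ldots,e_h$ be the standard generators. Let $\mathbb G_i$ be the subgroup generated by $e_1,\ldots,e_i$, with $\mathbb G_0=\{0\}$. Let $H$ be a $\pm1$ Hadamard matrix indexed by $\mathbb Z_n$.

**(1) The signal.** For every $i\in[h]$ and $a\in\mathbb Z_n$, draw a fair sign $\sigma_i(a)$ and a uniform shift $s_i(a)\in\mathbb G_{i-1}$, all independently. Define
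$$
\phi(x):=\sum_{i=1}^h\bigl(x_ie_i+s_i(x_i)\bigr),\qquad
v(\phi(x)):=\prod_{i=1}^h\sigma_i(x_i)H(x_{i+1},x_i),\tag{3.1}
$$
with $x_{h+1}:=0$. The map $\phi$ is a bijection of $\mathbb G$, because $x_h,x_{h-1},\ldots$ can be recovered in turn. Thus (3.1) defines an array $v\in\{\pm1\}^{\mathbb G}$. It can be placed at fixed positions of a very compressible sequence.

**Lemma 3.3.** *Let $T_0:=3(hn)^h$ and $z_0:=7(hn)^2$. There is a fixed injection $\iota:\mathbb G\to[T_0]$ such that, for every $(\sigma,s)$, some $u\in\mathcal U(T_0,z_0)$ satisfies $u_{\iota(y)}=v(y)$ for all $y\in\mathbb G$.*

**(2) The noise.** Call $x,x'\in\mathbb G$ *near* if they differ in at most $k$ digits. In particular, each point is near itself. Set
$$
K(\phi(x),\phi(x')):=v(\phi(x))\,v(\phi(x'))\,\mathbf 1\{x,x'\text{ are near}\},\qquad
\eta:=N^{-1/6}n^{-2}D^{-h-2}.
$$
Every absolute row sum of $K$ is at most $2^hn^k$, so $I-\eta^2K$ is positive definite. Given $(\sigma,s)$, draw
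$$
Y\sim\mathcal N(\eta v,\ I-\eta^2K),\tag{3.2}
$$
and let $\nu$ be the resulting law of $Y\in\mathbb R^{\mathbb G}$.

The core of the paper is that low-degree polynomials cannot tell $\nu$ from white noise.

**Theorem 3.4.** *Let $1\le r\le2d$, and let $f_r$ be a linear combination of Hermite polynomials of total degree exactly $r$. Then*
$$
|\mathbb E_\nu f_r|\le D^{-r}\|f_r\|_2 .
$$

On the other hand, $\langle v,Y\rangle$ has mean $\eta N$, which is $N^{5/6}$ up to the factor $n^2D^{h+2}$. This gives a regret bound for one instance, and Theorem 3.1 follows by concatenating instances.

**Proposition 3.5.** *With $\kappa:=1+\sqrt{2\ln(2N\cdot216^d)}$, we have $R_d(T_0,z_0)\ge \eta N/(27\kappa)$.*

**Remark 3.2 (Roles of the ingredients).** Informally, each ingredient defeats one test.

- With the signs alone, $v$ is a rank-one tensor, and unfolding it into a matrix reveals it at amplitude about $N^{-1/4}$. The shifts destroy this alignment.
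- Shifts leave a power spectrum intact. The Hadamard factors make the autocorrelations of sibling blocks cancel.
- One could still guess a single shift and correlate two large slices. The covariance in (3.2) removes the correlation of all near pairs. A change of more than $k$ specified digits applies to fewer than $n^{2k}$ points, so its total correlation, at most $\eta^2n^{2k}$, stays below the noise level $n^k$.

### 3.3 A Matching Algorithm via Betting on Autocorrelations

For every lag $\tau\ge1$ and every dyadic interval $J=[j2^b,(j+1)2^b)$ with $j\ge1$ and $b\ge0$, run a scalar bettor on the coins
$$
c^\tau_t:=\langle \mathbf g_t,\mathbf g_{t-\tau}\rangle\in[-1,1],\qquad t\in J,
$$
where $\mathbf g_t:=0$ for $t\le0$. Let $\beta^{\tau,J}_t$ be its signed stake. The learner plays
$$
\mathbf w_t:=\sum_{\tau<t}\ \sum_{J\ni t}\beta^{\tau,J}_t\,\mathbf g_{t-\tau}.\tag{3.3}
$$
Round $t$ involves $O(t\log(2t))$ bettors.

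**Proposition 3.6.** *Suppose that $z(\mathbf u^T)\le z$ and $\max_t\|\mathbf u_t\|\le U$. In any Hilbert space, the learner (3.3) satisfies*
$$
\mathsf{Reg}(\mathbf u^T;\mathbf g^T)\le \mathsf W_0+10\,U\,T^{5/6}(zL)^{1/6}
$$
*under either of the following choices.*

*(a) Polynomial bettors tuned to $T\ge2$, $z$, and $U=1$. Here $\mathsf W_0=2$ and $L=8\lceil\log T\rceil$, and the learner has degree $L$.*

*(b) KT bettors with any total initial wealth $\mathsf W_0>0$. Here $L=\lceil\ln(e+384T^{10}U^2/\mathsf W_0^2)\rceil$, and the learner does not need to know $T$, $z$, or $U$.*

### 3.4 General Polynomial-Time Learners

Theorem 3.1 is not a lower bound for all efficient learners. For those, the construction gives a reduction, which we state in the real-arithmetic model.

**Corollary 3.7.** *Suppose that, for constants $A,\epsilon>0$, a deterministic polynomial-time learner has regret at most $z^AT^{5/6-\epsilon}$ against $\mathcal U(T,z)$ for all $T$, $z$, and $g\in[-1,1]^T$. Fix $k>(2A+8)/(3\epsilon)$ and put $d=\lceil n^{1/k}\rceil$. Then, as $n\to\infty$, a polynomial-time test accepts $\nu$ with probability at least $0.49$ and accepts $\gamma$ with probability $o(1)$.*

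By Theorem 3.4, such a test would succeed on a problem where every polynomial of degree at most $N^{1/(3k^2)}$ changes its mean by only $o(1)$ standard deviations.

## 4 CONCLUDING REMARKS

Context trees carry both their efficiency and their square-root rate from compression to OLO. For Lempel–Ziv competitors, learners of low degree cannot keep that rate. Their regret per round is the sixth root of $z/T$, up to a factor $T^{o(1)}$, throughout the range of Corollary 3.2. Betting on pairwise autocorrelations already attains this rate, and raising the degree to $T^{o(1)}$ does not improve the exponent.

Two questions remain. The first is whether the exponent $5/6$ can be established for all polynomial-time learners under a standard assumption such as planted clique. The second is whether the loss $2^{C\Gamma}$ can be reduced to a polynomial in $d\log T$. We also note that the hard instance relies on dependent noise, so the lower bound does not cover a compressible sequence observed through independent noise.

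---

## A RELATED WORK

The use of universal compression to enlarge the competitor class in parameter-free OLO is due to Ryu et al. (2022), who build on the coin betting reduction of Orabona and Pál (2016). Zhang et al. (2023) and Jacobsen and Orabona (2024) measure a changing competitor in a dictionary or norm fixed beforehand. In our setting the competitor supplies its own dictionary.

In sequence prediction, Feder et al. (1992) use incremental Lempel–Ziv parsing to compete with finite-state predictors. The closest work on the LZ77 measure is by Kosoy (2026), with a more efficient implementation by Avnery (2026). Their mistake bounds require the observed sequence itself to have few phrases. Here the observations are arbitrary and only the competitor is compressible.

Computational lower bounds on regret have been derived from planted clique by Awasthi et al. (2015), and from its hypergraph version by Assos et al. (2026). Corollary 3.7 follows their plan of using the learner's reward as a test. For the low-degree model, including the tensor PCA threshold, see Hopkins (2018) and Kunisky et al. (2019).

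Each ingredient of our hard instance has a precedent. Quiet planting goes back to Krzakala and Zdeborová (2009), and its use for low-degree hardness of refutation appears in Bandeira et al. (2021). Hiding a signal by random translations is the subject of multireference alignment (Perry et al., 2019). The Hadamard chain is a version of the complementary-sequence recursion of Golay (1961). The new parts are their multiscale combination, the covariance on Hamming balls, and the moment analysis.

The algorithm (3.3) uses the addition technique of Cutkosky (2019) and the dyadic intervals of Daniely et al. (2015). The fact that leftmost occurrences meet phrase boundaries is standard; see Raskhodnikova et al. (2013).

## B DEFERRED TECHNICAL MATERIALS

### B.1 Proofs for Section 2

#### B.1.1 Proof of Proposition 2.1

The reward $W=\sum_tg_tw_t$ of a degree-$d$ learner has degree at most $d$ and uniform mean zero. Conversely, every mean-zero multilinear polynomial of degree at most $d$ is such a reward: group its monomials by their largest index. The regret is at most $R$ exactly when $W+R\ge F_z$, which gives the first equality.

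The second equality is linear programming duality. The dual variables are nonnegative weights on the cube whose moments of order at most $d$, including the total mass, equal the uniform ones.

For the last assertion, a phrase is either a sign or is specified by a source and a length, so $|\mathcal U(T,z)|\le(T^2+3)^z$. Put $q=\lceil\log|\mathcal U(T,z)|\rceil$ and $\lambda=2\sqrt{qT}$. The polynomial
$$
\lambda+\lambda\sum_{u\in\mathcal U(T,z)}\bigl(\langle g,u\rangle/\lambda\bigr)^{2q}
$$
dominates $F_z$. Since $\mathbb E\langle g,u\rangle^{2q}\le(2q-1)!!\,T^q\le(qT)^q$, its mean is at most $2\lambda$. ∎

### B.2 Proofs for Section 3

#### B.2.1 Proof of Lemma 3.3

For $a\in\mathbb Z_n$, define $v_i^a:\mathbb G_i\to\{\pm1\}$ by $v_0^a:=1$ and
$$
v_i^a(y+be_i):=H(a,b)\,\sigma_i(b)\,v_{i-1}^b\bigl(y-s_i(b)\bigr),\qquad y\in\mathbb G_{i-1},\ b\in\mathbb Z_n .
$$
Unrolling the recursion shows that $v=v_h^0$.

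We imitate this recursion with strings, using the larger base $B:=hn$ to avoid borrows. Represent digits by $0,\ldots,n-1$ and put
$$
o_i(b):=\sum_{l<i}s_i(b)_l\,B^{l-1}<B^{i-1}.
$$
Let $S_0^a$ be the single symbol $+1$. The string $S_i^a$ consists of $B$ slots of length $B^{i-1}$, numbered from zero. If a slot's number is congruent to $b$ modulo $n$, the slot starts with $o_i(b)$ ones and is completed by a prefix of $H(a,b)\sigma_i(b)S_{i-1}^b$.

We claim that if $(i-l)n\le\tau_l<B$ for all $l\le i$, then the symbol of $S_i^a$ at the zero-based position $\sum_{l\le i}\tau_lB^{l-1}$ equals $v_i^a(\tau\bmod n)$. The position lies in slot $\tau_i$; put $b=\tau_i\bmod n$. Subtracting $o_i(b)$ from the position within the slot leaves the digits
$$
\tau_l-s_i(b)_l\ge(i-1-l)n,\qquad l<i.
$$
No borrow occurs, and the claim follows by induction on $i$. Taking $\tau_l=(h-1)n+y_l$ therefore places $v(y)$ at a position of $S_h^0$ that does not depend on $(\sigma,s)$.

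Form $u$ by listing all the strings $\pm S_i^a$ with $i<h$ in order of increasing $i$, followed by $S_h^0$. The length so far is at most $4nB^{h-1}+B^h\le T_0$, and we pad with ones to length $T_0$. Every slot is a constant run followed by a prefix of a string listed earlier, so it costs at most three phrases. Hence
$$
z(u)\le 2n+3B\bigl(2n(h-1)+1\bigr)+2\le7B^2 .\qquad∎
$$

#### B.2.2 Proof of Theorem 3.4

**Step 1: The moment tensor.** Define the symmetric tensors $\mathrm{He}_r(Y)$ by
$$
e^{\langle\xi,Y\rangle-\|\xi\|^2/2}=\sum_{r\ge0}\frac{\langle\mathrm{He}_r(Y),\xi^{\otimes r}\rangle}{r!}.
$$
We can write $f_r=\langle A,\mathrm{He}_r\rangle$ with $A$ symmetric and $\|f_r\|_2^2=r!\,\|A\|^2$. It thus suffices to show that $M_r:=\mathbb E_\nu\mathrm{He}_r(Y)$ satisfies $\|M_r\|\le D^{-r}$.

Given $(\sigma,s)$, the generating function has expectation
$$
\exp\bigl(\eta\langle\xi,v\rangle-\eta^2\xi^\top K\xi/2\bigr).
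$$
Its $r$th derivative at zero is a sum over partial matchings of $[r]$. A matched pair contributes an entry of $-\eta^2K$, and an unmatched index contributes an entry of $\eta v$.

For a tuple $\mathbf x=(x^1,\ldots,x^r)\in\mathbb G^r$, with repetitions allowed, define the *near graph* on $[r]$ by joining $j\ne j'$ when $x^j$ and $x^{j'}$ are near. Put
$$
\mu(\mathbf x):=\sum_{\text{matchings }E\text{ in the near graph}}(-1)^{|E|},
$$
including the empty matching. Then $|\mu|\le r^r$. Also, $\mu$ is multiplicative over connected components, so it vanishes if some component is a single edge.

Let $Q_{\mathbf x}$ be the probability mass function of $(\phi(x^1),\ldots,\phi(x^r))$, viewed as an array indexed by $\mathbb G^r$. Since $\sigma$ and $s$ are independent,
$$
M_r=\eta^r\sum_{\mathbf x\in\mathbb G^r}\mu(\mathbf x)\;\mathbb E\Bigl[\prod_{i,j}\sigma_i(x^j_i)\Bigr]\;\prod_{i,j}H(x^j_{i+1},x^j_i)\;Q_{\mathbf x}.\tag{B.1}
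$$

**Step 2: Grouping the tuples.** Scan $\mathbf x$ from level $h$ down to level $1$. The scan designates certain pairs of indices as *primary* and masks certain digits. At level $i$, it performs two operations in order.

1. Consider each primary pair $\{j,j'\}$ that was created above level $i$ and has not yet been masked. If $i\ge2$, and $x^j,x^{j'}$ agree at levels $i+1$ and $i$ but differ at level $i-1$, replace their common digit at level $i$ by $*$.
2. Let $P_i$ be the partition of the indices not masked at level $i$ according to their digit at that level. A two-element cell of $P_i$ becomes primary if neither of its members lies in a two-element cell of any $P_{i'}$ with $i'>i$.

Primary pairs are disjoint, and each index is masked at most once. Call the masked tuple the *skeleton* of $\mathbf x$, and call $(P_1,\ldots,P_h)$ its *pattern*. The pattern determines the primary pairs and the masked positions.

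The tuples with a given skeleton are exactly its *fillings*, obtained by giving each masked pair $\alpha$ an arbitrary common digit $c_\alpha\in\mathbb Z_n$. To see this, run the scan on any filling. The first operation asks only where the two members of a primary pair agree, and this does not depend on the filling. The second reads only unmasked digits. By induction on the levels, the scan makes the same decisions for all fillings.

**Step 3: $Q_{\mathbf x}$ depends only on the skeleton.** Fix a filling. Suppose that a masked pair $\alpha$ was created at level $i'$ with common digit $a$, and was masked at level $i<i'$. Put
$$
s'_{i'}(a):=s_{i'}(a)+c_\alpha e_i+s_i(c_\alpha).
$$
Do this for every masked pair, and let $s'$ equal $s$ elsewhere. Different pairs modify different entries. Each added term lies in $\mathbb G_{i'-1}$ and depends only on shifts below level $i'$. Conditioning on the levels in increasing order shows that $s'$ has the same law as $s$.

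Among the indices unmasked at level $i'$, only the members of $\alpha$ have digit $a$. Consequently, for every $j$,
$$
\phi(x^j)=\sum_{i\,:\,j\text{ is unmasked at }i}\bigl(x^j_ie_i+s'_i(x^j_i)\bigr).\tag{B.2}
$$
The joint law of the right-hand sides does not depend on the filling.

Equation (B.2) also bounds the norm of $Q_{\mathbf x}$. For $-1\le l\le h$, let $\rho_l$ be the rank over $\mathbb F_2$ of the indicator vectors
$$
\{\mathbf 1_C: C\in P_i,\ i\in[h],\ i>l\}.
$$
For $l\in[h]$, the vector $(\phi(x^j)_l)_{j\in[r]}$ is uniform on a coset of the subgroup of $\mathbb Z_n^r$ generated by these indicators. These vectors are independent for different $l$. Since $n$ is a power of two, vectors that are independent modulo $2$ are free over $\mathbb Z_n$, so the subgroup has at least $n^{\rho_l}$ elements. Therefore
$$
\|Q_{\mathbf x}\|\le n^{-\frac12\sum_{l=1}^h\rho_l}.\tag{B.3}
$$

**Step 4: Cancellation.** Call a primary pair *heavy* if it is a cell of $P_i$ for at least $k+2$ levels $i$. We show that the fillings of a skeleton contribute zero in total to (B.1) unless all of the following hold.

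- (i) Every cell of every $P_i$ has even size.
- (ii) The members of each heavy pair differ at more than $k$ levels.
- (iii) No heavy pair is masked.

A masked pair contributes the square of a sign at its masked level. Hence the expectation over $\sigma$ equals one under (i) and zero otherwise.

Let $\alpha=\{j,j'\}$ be heavy. Any index outside $\alpha$ is masked at most once. In every filling, it therefore differs from both members of $\alpha$ at $k+1$ or more levels. So no edge of the near graph joins $\alpha$ to its complement. If (ii) fails for $\alpha$, then $\alpha$ is a single-edge component and $\mu=0$.

Now suppose that $\alpha$ is masked at level $i$. The near graph does not depend on $c_\alpha$, and by Step 3 neither does $Q_{\mathbf x}$. The only factors in (B.1) that involve $c_\alpha$ are
$$
H(x^j_{i+1},c_\alpha)^2\,H(c_\alpha,x^j_{i-1})\,H(c_\alpha,x^{j'}_{i-1}).
$$
Since $x^j_{i-1}\ne x^{j'}_{i-1}$, their product sums to zero over $c_\alpha$. This proves the claim for (iii).

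Conditions (i)–(iii) depend only on the pattern. Call a pattern that satisfies them *surviving*.

**Step 5: A rank inequality.** We prove that every surviving pattern satisfies
$$
2\sum_{i=1}^h|P_i|-\sum_{l=1}^h\rho_l\le r(k+3).\tag{B.4}
$$

Say that a cell *cuts* a pair if it contains exactly one of its members. For a two-element cell $\alpha\in P_i$, let $m_i(\alpha)$ be the least size of a cell that cuts $\alpha$ at a level $i-1$ or higher. Set $m_i(\alpha)=\infty$ if there is no such cell.

Consider the linear map that sends $y\in\mathbb F_2^r$ to the vector $(y_j+y_{j'})$ indexed by the two-element cells $\{j,j'\}$ of $P_i$. Its kernel contains the $|P_i|$ independent indicators of the cells of $P_i$. If $C$ cuts $\alpha$, then the image of $\mathbf 1_C$ equals one at $\alpha$ and has at most $|C|$ nonzero entries. Lemma B.1 gives
$$
\rho_{i-2}\ge|P_i|+\sum_{\alpha\in P_i,\ |\alpha|=2}\frac1{m_i(\alpha)} .\tag{B.5}
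$$

At level $i$, assign a *charge* to each index $j$:

- zero, if $j$ is masked at that level;
- $1/|C|$, if $j$ lies in a cell $C$ with $|C|\ge4$;
- $\frac12-\frac1{2m_i(\alpha)}$, if $j$ lies in a two-element cell $\alpha$.

By (B.5), the charges at level $i$ sum to at least $2|P_i|-\rho_{i-2}$. Also $\sum_{i=1}^h\rho_{i-2}\le2r+\sum_{l=1}^h\rho_l$. So (B.4) follows once we show that each index has total charge at most $k+1$.

A two-element cell that is not primary is cut by a two-element cell at a higher level, so its members are charged at most $1/4$. Thus an index can be charged more than $1/4$ only at levels where its primary pair is a cell. If $j$ does not belong to a heavy pair, its total charge is at most
$$
\frac h4+\frac{k+1}4=k+\frac14 .
$$

It remains to treat an index $j$ in a heavy pair $\alpha$. By (iii), neither member of $\alpha$ is ever masked. Call a level *split* if the two members differ there. At a split level $i$, put $a_i:=\min\{1/|C|,1/4\}$, where $C\in P_i$ is the cell of $j$. This cell cuts $\alpha$. Define
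$$
a:=\max_{i\text{ split}}a_i\le\frac14,\qquad b:=\frac12-\frac a2\ge\frac38 .
$$
At a split level $i$, the charge of $j$ is at most $a_i\le a$. At an unsplit level where $\alpha$ is not a cell, it is at most $1/4\le b$.

Suppose that $\alpha$ is a cell at level $i$. Then either no level below $i$ is split, or level $i-1$ is split. Otherwise, the highest split level below $i$ would lie directly beneath two unsplit levels that are at most $i$, and the scan would have masked $\alpha$. We treat the two cases in turn.

- If no level below $i$ is split, all cells that cut $\alpha$ lie above level $i$. Then $1/m_i(\alpha)\ge a$, and the charge at level $i$ is at most $b$.
- If level $i-1$ is split, then $1/m_i(\alpha)\ge a_{i-1}$. The charges at levels $i$ and $i-1$ together are at most
$$
\frac12-\frac{a_{i-1}}2+a_{i-1}\le a+b .
$$

The pairs of levels used in the second case are disjoint. Hence, if there are $\Delta$ split levels, the total charge of $j$ is at most $\Delta a+(3k-\Delta)b$. By (ii) we have $\Delta>k$, and $a\le b$, so this is at most
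$$
ka+2kb=k .
$$
This proves (B.4).

**Step 6: Summation.** There are at most $(r+1)^{rh}\le D^{rh}$ patterns. A pattern is shared by at most $n^{\sum_i|P_i|+r/2}$ tuples, because a tuple is specified by one digit for each cell and one for each masked pair. Apply the triangle inequality to the surviving terms of (B.1), and use $|\mu|\le D^r$, (B.3), and (B.4):
$$
\|M_r\|\le\eta^r\,D^{r(h+1)}\,n^{r(k+4)/2}=D^{-r}.
$$
The equality holds because $\eta=n^{-(k+4)/2}D^{-h-2}$. ∎

#### B.2.3 Proof of Proposition 3.5

Take a multilinear degree-$d$ learner with reward $W$ and regret at most $R$ against $\mathcal U(T_0,z_0)$. For $Y\in\mathbb R^{\mathbb G}$, put $g_{\iota(y)}=Y(y)/\kappa$ and set all other gradients to zero. Let $f(Y):=W(g)+R$. Then $\deg f\le d$ and $\mathbb E_\gamma f=R$.

On the cube $\mathcal Q:=\{\|Y\|_\infty\le\kappa\}$, Lemma 3.3 and the regret guarantee give
$$
f(Y)\ge|\langle v,Y\rangle|/\kappa\qquad\text{for every possible }v.\tag{B.6}
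$$
Under $\gamma$, and under $\nu$ given $(\sigma,s)$, each coordinate is Gaussian with variance at most one and mean in $[-1,1]$. By the choice of $\kappa$, both measures give $\mathcal Q^c$ probability at most $\varepsilon:=216^{-d}$.

Since $f\ge0$ on $\mathcal Q$, the Cauchy–Schwarz inequality and Lemma B.2 give
$$
\|f\|_1\le R+2\sqrt\varepsilon\,\|f\|_2\le R+\tfrac12\|f\|_1 .
$$
Hence $\|f\|_1\le2R$.

Write $f=\sum_rf_r$ for the Hermite decomposition. By Theorem 3.4, Lemma B.2, and $d/D^2\le1/8$,
$$
\mathbb E_\nu f\le R+\Bigl(\sum_{r\ge1}d^{-r}\|f_r\|_2^2\Bigr)^{1/2}\Bigl(\sum_{r\ge1}d^rD^{-2r}\Bigr)^{1/2}\le R+\frac{18R}{\sqrt7}\le8R .
$$
Theorem 3.4 also applies to the Hermite components of $f^2$, which has degree at most $2d$. It yields
$$
\mathbb E_\nu f^2\le2\|f\|_4^2\le8\cdot27^dR^2 .
$$
Therefore $\mathbb E_\nu[|f|\mathbf 1_{\mathcal Q^c}]\le\sqrt{8\cdot27^d\varepsilon}\,R\le R$, and so $\mathbb E_\nu[f\mathbf 1_{\mathcal Q}]\le9R$.

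Given $(\sigma,s)$, the Gaussian variable $\langle v,Y\rangle$ is at least its mean $\eta N$ with probability $1/2$. By (B.6),
$$
9R\ge\mathbb E_\nu[f\mathbf 1_{\mathcal Q}]\ge\Bigl(\frac12-\varepsilon\Bigr)\frac{\eta N}{\kappa}\ge\frac{\eta N}{3\kappa}.\qquad∎
$$

#### B.2.4 Proof of Theorem 3.1

All implied constants below are absolute and do not depend on $C\ge1$. We have $\Gamma\ge1$. The hypothesis gives $\Gamma\le\log T$, and hence $\log(d\log T)\le\Gamma$. Put $n:=2^{\lceil\Gamma\rceil}$ and $T^{(k)}:=3(3kn)^{3k}$.

Suppose first that $T/z<T^{(1)}=81n^3$. Draw $g$ uniformly, and let $u$ equal $g$ on the first $z-2$ rounds and $+1$ afterwards. Proposition 2.1 gives $R_d(T,z)\ge z-2$. This suffices, because $T^{5/6}z^{1/6}\le81n^3z$.

Otherwise, let $k$ be the largest integer with $T^{(k)}\le T/z$, and use the construction of Section 3.2, so that $T_0=T^{(k)}$. Since $n^h\le T$, we have $h\le(\log T)/\Gamma$. It follows that
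$$
(hD)^h\le(3d\log T)^{(\log T)/\Gamma}\le2^{3\Gamma}.
$$
Each of $n$, $h$, $D$, $\kappa$, and $z_0$ is at most $2^{O(\Gamma)}$, and so is
$$
T^{(k+1)}/T^{(k)}\le e^3\bigl((h+3)n\bigr)^3 .
$$
By the maximality of $k$, we get $N=T_0/(3h^h)\ge2^{-O(\Gamma)}T/z$. Proposition 3.5 now gives
$$
R_d(T_0,z_0)\ge\frac{N^{5/6}}{27\kappa\,n^2D^{h+2}}\ge2^{-O(\Gamma)}(T/z)^{5/6}.
$$

Let $m:=\lfloor(z-2)/z_0\rfloor$. Then $mT_0\le T$. If $C$ is large enough, the hypothesis on $z$ gives $m\ge2^{-O(\Gamma)}z$.

Concatenate $m$ independent samples from a maximizing distribution in Proposition 2.1 for $(T_0,z_0)$, and append independent fair signs to reach length $T$. The result is $d$-wise uniform. Concatenate the best competitors for the $m$ segments and append a run of ones. This competitor has at most $mz_0+2\le z$ phrases. Hence
$$
R_d(T,z)\ge m\,R_d(T_0,z_0)\ge2^{-O(\Gamma)}T^{5/6}z^{1/6}.\qquad∎
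$$

#### B.2.5 Proof of Proposition 3.6

The reward of (3.3) is the sum of the rewards of its bettors. Suppose first that $U>0$ and $T\ge zL$, and put
$$
m:=\lfloor(T/(zL))^{1/3}\rfloor,\qquad \ell:=m^2L,\qquad a:=U/\sqrt m .
$$
Then $zm\ell\le T$.

We use two properties of the bettors, with constants $\epsilon_{\tau,J}\ge0$ whose sum is at most $\mathsf W_0$. Every bettor earns at least $-\epsilon_{\tau,J}$. If $\tau<T$ and $J\subset[T]$, it also earns at least
$$
a\sum_{t\in J}c_t^\tau-a\sqrt{|J|L}-\epsilon_{\tau,J}.\tag{B.7}
$$
Both properties are verified at the end of the proof.

**Grouping the blocks.** Cut $[T]$ into blocks of length $\ell$, leaving fewer than $\ell$ rounds at the end. The leftmost occurrence in $\mathbf u^T$ of a block's content contains the last position of some phrase. Otherwise it would lie inside a copied phrase and would also occur earlier. Assign the block to one such phrase end.

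Split the blocks assigned to each phrase end into groups of size $m$ and at most one smaller group. There are at most $z+T/(m\ell)\le2T/(m\ell)$ groups.

Within a group, let $\psi$ translate each block onto its leftmost occurrence. Then $\mathbf u_t=\mathbf u_{\psi(t)}$, and $\psi$ takes at most $2\ell$ values. Apply $\langle\mathbf G,\mathbf u\rangle\le U^2/(2a)+a\|\mathbf G\|^2/2$ to the sum $\mathbf G$ of the gradients in each fiber of $\psi$. With all sums restricted to the group, this gives
$$
\sum_t\langle\mathbf g_t,\mathbf u_t\rangle\le\frac{\ell U^2}{a}+\frac a2\sum_t\|\mathbf g_t\|^2+a\sum_{t'<t:\ \psi(t')=\psi(t)}\langle\mathbf g_t,\mathbf g_{t'}\rangle .\tag{B.8}
$$

**Collecting the cross terms.** If block $A'$ precedes block $A$ in the group, their contribution to the last sum is either empty or equals $\sum_{t\in I}c_t^\tau$ for a single lag $1\le\tau<T$, where $I=A\cap(A'+\tau)$. The interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt\ell$.

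No bettor is used twice, because $t$ and $t-\tau$ determine the two blocks. Over all groups there are at most $Tm/(2\ell)$ pairs of blocks. Sum (B.8), apply (B.7) to the bettors used, and apply the bound $-\epsilon_{\tau,J}$ to the others:
$$
\mathsf{Reg}\le\mathsf W_0+U\ell+\frac{2TU^2}{ma}+\frac{aT}2+\frac{Tm}{2\ell}\cdot7a\sqrt{\ell L}\le\mathsf W_0+\frac{7UT}{\sqrt m}.
$$
Since $m\ge\frac12(T/(zL))^{1/3}$, the stated bound follows.

If $U=0$ or $T<zL$, the bound $\mathsf{Reg}\le\mathsf W_0+UT$ suffices. In case (a) we then let all stakes be zero. In case (b) it follows from the first property of the bettors.

**Bettors for (a).** Use only $\tau<T$ and $J\subset[T]$. Put $q=L/4$ and $\lambda=\sqrt{|J|L}$. With independent fair signs $\zeta_j$, define
$$
\Phi_i(x):=a\lambda\,\mathbb E\Bigl(\frac{x+\zeta_{i+1}+\cdots+\zeta_{|J|}}{\lambda}\Bigr)^{2q}.
$$
At its $i$th step the bettor stakes $\beta=(\Phi_i(x+1)-\Phi_i(x-1))/2$, where $x$ is the sum of its earlier coins. Convexity gives $\Phi_i(x+c)\le\Phi_{i-1}(x)+c\beta$ for $|c|\le1$.

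If the coins sum to $S$, the reward is therefore at least $a\lambda(S/\lambda)^{2q}-\Phi_0(0)$. The first term is at least $\max\{0,aS-a\lambda\}$, and $\Phi_0(0)\le a\lambda4^{-q}$. Both properties thus hold with $\epsilon_{\tau,J}=a\lambda4^{-q}$. There are at most $2T^2$ bettors, so these constants sum to at most $2T^2\sqrt{TL}\,T^{-4}\le2$. The reward has degree $2q$ in the coins, and hence degree $L$ in the gradients.

**Bettors for (b).** Give the bettor for $\tau$ and $J=[j2^b,(j+1)2^b)$ the initial wealth
$$
\epsilon_{\tau,J}:=\frac{\mathsf W_0}{\tau(\tau+1)\,j(j+1)\,2^{b+1}} .
$$
These sum to $\mathsf W_0$, and $\epsilon_{\tau,J}\ge\mathsf W_0/(4T^4)$ when $\tau<T$ and $J\subset[T]$.

By Orabona and Pál (2016, Corollary 5), after $i$ coins in $[-1,1]$, the KT bettor with initial wealth $\epsilon$ has regret at most
$$
|y|\sqrt{i\ln(1+24i^2y^2/\epsilon^2)}+\epsilon
$$
against every constant stake $y$. Taking $y=0$ and $y=a\le U$ gives the two properties. ∎

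Corollary 3.2 follows from part (a), Theorem 3.1, and Proposition 2.1, since $\Gamma=o(\log T)$ when $d=T^{o(1)}$.

#### B.2.6 Proof of Corollary 3.7

Let $R:=z_0^AT_0^{5/6-\epsilon}=O_{k,A}(n^{2A+5k/2-3k\epsilon})$. With $d=\lceil n^{1/k}\rceil$, we have $\eta N/\kappa\ge n^{5k/2-8}$ for large $n$. By the choice of $k$, it follows that $R=o(\eta N/\kappa)$.

Feed the learner the gradients of Section B.2.3, clipped to $[-1,1]$. Accept if its reward $W$ satisfies $W+R\ge\eta N/\kappa$.

Under $\nu$, the event that $Y\in\mathcal Q$ and $\langle v,Y\rangle\ge\eta N$ has probability at least $1/2-216^{-d}\ge0.49$. On this event the regret guarantee forces acceptance.

Under $\gamma$, the gradients are independent and centered. Let $W_t$ be the reward after $t$ rounds. Padding any history with zeros shows that $W_t+R\ge0$ always. Hence $|w_t|\le W_{t-1}+R$, and by induction the actions are bounded. So $W+R$ is nonnegative with mean $R$, and Markov's inequality bounds the acceptance probability by $R\kappa/(\eta N)=o(1)$. ∎

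### B.3 Technical Lemmas

The first lemma is the standard random-ordering argument.

**Lemma B.1.** *Let $E'\subset E$ be finite sets. For each $\alpha\in E'$, let $y^\alpha\in\mathbb F_2^E$ satisfy $y^\alpha_\alpha=1$ and have at most $m_\alpha$ nonzero entries. Then these vectors have rank at least $\sum_{\alpha\in E'}1/m_\alpha$.*

*Proof.* Order $E$ uniformly at random, and keep $y^\alpha$ if $\alpha$ comes first in its support. This happens with probability at least $1/m_\alpha$. The kept vectors have distinct leading positions, so they are linearly independent. Taking expectations proves the claim. ∎

**Lemma B.2.** *Let $f=\sum_rf_r$ be the Hermite decomposition of a polynomial of degree at most $d$. Then*
$$
\|f\|_4\le3^{d/2}\|f\|_2,\qquad \|f\|_2\le3^d\|f\|_1,\qquad \Bigl(\sum_rd^{-r}\|f_r\|_2^2\Bigr)^{1/2}\le9\|f\|_1 .
$$

*Proof.* Gaussian hypercontractivity (O'Donnell, 2014, Chapters 9 and 11) gives the first inequality, as well as
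$$
\sum_r\theta^r\|f_r\|_2^2\le\|f\|_{1+\theta}^2,\qquad 0\le\theta\le1 .
$$
The second inequality follows from the first and Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. For the third, take $\theta=1/d$ and use Hölder's inequality again:
$$
\|f\|_{1+1/d}\le\|f\|_1^{1-2/(d+1)}\|f\|_2^{2/(d+1)}\le9\|f\|_1 .\qquad∎
$$
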